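# A short convexity proof of the replica symmetric equations for overfitting in Cox regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of covariates is a finite fraction of the number of samples, Cox regression returns biased association parameters and a deformed base hazard rate. Coolen, Barrett, Paga and Perez-Vicente derived closed equations for these errors with the replica method. We give a short and self-contained proof of their result, for Gaussian covariates and uncensored data, at every ratio $p/N\to\zeta\in(0,1)$, every finite signal strength and every base hazard rate. We show that the equations have exactly one solution, and that this solution gives the limits of the regression parameters, of Breslow's estimator and of the overfitting measure. The proof treats the partial likelihood as a single convex functional of a probability law, to which Fatou's lemma applies. The replica symmetric equations are the Lagrange conditions for minimising this functional over a cone.

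## Contents

1. Introduction
2. Overfitting in Cox regression
3. Asymptotic analysis of the partial likelihood
4. Analysis of the RS equations
5. Consequences and applications
6. Discussion

References
Appendix A: Continuity of the partial likelihood functional
Appendix B: Gordon's inequality

## 1. Introduction

A survival study records, for each of $N$ individuals, a vector of $p$ covariates and the time at which some event occurred. The standard way of relating the two is the proportional hazards model of Cox [1]. Its association parameters are found by maximising the partial likelihood, and its base hazard rate then follows from Breslow's formula [2]. For fixed $p$ and $N\to\infty$ both estimates are consistent [3]. When $p$ is proportional to $N$ they are not.

Coolen, Barrett, Paga and Perez-Vicente [4] described the resulting errors by four coupled equations, for three scalar order parameters and one function of time. Their derivation uses an analytic continuation in the number of replicas, an exchange of limits and the replica symmetric (RS) ansatz. It has since been extended to regularised regression and to censored data [5, 6, 7].

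The closest mathematical results are based on the convex Gaussian min-max theorem [8]. Zhang, Zhou and Ye [9] apply it to the partial likelihood, with censoring. They obtain the asymptotic errors under a hypothesis (their A4) that certain risk-set sums, evaluated at an $N$-dimensional proximal point, converge. Massa [10] proves the RS equations for a ridge-penalised model whose hazard rate is constant on a fixed number of intervals, and explains that his argument does not directly cover the Cox model. We know of no earlier unconditional proof of the result of [4].

Three features of the problem make a proof awkward. First, the partial likelihood is not a sum of independent terms. Second, one of the order parameters is a function, so even the solvability of the RS equations is unclear. Third, without a regulariser there is no evident bound on the estimator, and the risk sets become empty at late times.

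We deal with these in stages. We first write the partial likelihood as a functional of the joint law of event times and risk scores. A simple tail bound makes this functional lower semicontinuous. Next we replace the random subspace of available risk scores by a cone. One compactness argument then gives both a minimiser of the limiting problem and the convergence of approximate minimisers. Finally, a Lagrange multiplier produces the RS equations, and the inequalities of Jensen and Cauchy–Schwarz give uniqueness. We need no auxiliary min-max problem, no $N$-dimensional proximal map, no Hessian estimate and no uniform law of large numbers for the likelihood.

Several ingredients are borrowed. The comparison of a random subspace with a cone is Gordon's [11], and its converse by polarity is a known form of the approximate kinematic formula [12, 13, 14]. The cone-constrained problem in $L^2$, and the translation of its Lagrange conditions into order parameter equations, are due to Bellec and Koriyama [15, 16], who treat losses that are sums over samples and who build on [17]. Pairing a lower semicontinuity bound with a trial function is the usual pattern of $\Gamma$-convergence [18]. Our contribution is the treatment of the Cox functional, which lets one argument handle the sample, the limit and the base hazard rate together. Apart from textbook probability and convexity, everything we use is proved below, including Gordon's inequality.

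## 2. Overfitting in Cox regression

### 2.1. Definitions

The data are $N$ independent pairs $(\mathbf z_i,t_i)$. The covariate vector $\mathbf z_i$ is standard Gaussian in $\mathbb R^p$. Given $\mathbf z_i$, the event time $t_i$ has hazard rate $\lambda_0(t)\exp(\boldsymbol\beta^\star\cdot\mathbf z_i/\sqrt p)$. Here $\lambda_0\ge0$, and $\Lambda_0(t)=\int_0^t\lambda_0$ is finite and tends to infinity. We let $N\to\infty$ with

$$p/N\to\zeta\in(0,1),\qquad S_N=|\boldsymbol\beta^\star|/\sqrt p\to S\in[0,\infty),$$

and we abbreviate $c=\sqrt{1-\zeta}$. Let $\mathbf e$ be the direction of $\boldsymbol\beta^\star$ (any unit vector if $\boldsymbol\beta^\star=0$), and put $y_i=\mathbf e\cdot\mathbf z_i$.

On any probability space we write $\langle\cdot\rangle$ for the average, and $\|\eta\|^2=\langle\eta^2\rangle$. Vectors in $\mathbb R^N$ are regarded as random variables on $\{1,\dots,N\}$ with uniform weights. The symbol $|\cdot|$ is the ordinary Euclidean length, and $\mathbb P$ and $\mathbb E$ refer to the randomness of data sets and of Gaussian vectors and matrices.

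For a random time $t$ and a square integrable risk score $\eta$ on the same space, define

$$R_\eta(s)=\langle e^\eta 1_{t\ge s}\rangle,\qquad L(\eta)=\langle\log R_\eta(t)\rangle-\langle\eta\rangle,\qquad \Lambda_\eta(s)=\Big\langle\frac{1_{t\le s}}{R_\eta(t)}\Big\rangle. \tag{1}$$

These depend only on the joint law of $(t,\eta)$. On the sample, with $\eta_i(\boldsymbol\beta)=\boldsymbol\beta\cdot\mathbf z_i/\sqrt p$, the quantity $L$ is minus the log partial likelihood per individual, up to a constant, and $\Lambda_\eta$ is Breslow's estimator. Cox regression returns the minimiser $\hat{\boldsymbol\beta}$ of $L(\eta(\boldsymbol\beta))$, together with $\hat\eta=\eta(\hat{\boldsymbol\beta})$ and $\hat\Lambda=\Lambda_{\hat\eta}$. We measure its signal, its noise and its degree of overfitting by

$$\hat w=\frac{\mathbf e\cdot\hat{\boldsymbol\beta}}{\sqrt p},\qquad \hat v=\frac{|\hat{\boldsymbol\beta}-(\mathbf e\cdot\hat{\boldsymbol\beta})\mathbf e|}{\sqrt p},\qquad E_N=\inf_{\boldsymbol\beta}L(\eta(\boldsymbol\beta))-L(\eta(\boldsymbol\beta^\star)).$$

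Two points of interpretation are needed to make the claims of [4] precise. The estimator fails to exist with positive probability, so limits of $\hat w$ and $\hat v$ must be limits in probability. Also, the full likelihood is unbounded over hazard rates with narrow peaks at the event times. In $E_N$ we have therefore eliminated the hazard rate from both terms of the log-likelihood ratio, as Cox regression does.

### 2.2. The replica symmetric equations

Let $Y$ be standard Gaussian, let $T$ have hazard rate $\lambda_0(t)e^{SY}$ given $Y$, and let $H$ be standard Gaussian and independent of $(T,Y)$. Write $f$ for the density of $T$.

The order parameters are numbers $\tau>0$, $v>0$, $w\in\mathbb R$, and a finite nondecreasing function $\Lambda$ with $\Lambda(T)>0$ almost surely. With Lambert's function $W$, put

$$\mathcal W=W\big(\tau e^{\tau+wY+vH}\Lambda(T)\big),\qquad \xi=wY+vH+\tau-\mathcal W. \tag{2}$$

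The RS equations of [4, Section 4.1], where $\tau$ is called $\tilde u^2$, are

$$\langle(\tau-\mathcal W)^2\rangle=\zeta v^2,\qquad \langle H\mathcal W\rangle=\zeta v,\qquad \langle Y\mathcal W\rangle=0, \tag{3}$$

$$\Lambda(t)=\int_0^t\lambda(s)\,ds,\qquad \frac1{\lambda(s)}=\frac1{f(s)}\Big\langle 1_{T\ge s}\frac{\mathcal W}{\tau\Lambda(T)}\Big\rangle, \tag{4}$$

with $\lambda=0$ where $f=0$.

**Theorem.** *Equations (3) and (4) have exactly one solution. With probability tending to one, $\hat{\boldsymbol\beta}$ exists and is unique. Moreover:*

1. *$\hat w\to w$ and $\hat v\to v$ in probability.*
2. *$\hat\Lambda\to\Lambda$ uniformly on bounded intervals, in probability.*
3. *The empirical law of $(t_i,y_i,\hat\eta_i)$ converges weakly to the law of $(T,Y,\xi)$, in probability.*
4. *$E_N\to\int f(t)\log[\lambda_0(t)/\lambda(t)]\,dt$ in probability and in mean.*

The expression for the overfitting measure in [4] has a further term, proportional to $\tau-\langle\mathcal W\rangle$. We will see that this term vanishes.

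### 2.3. Properties of the partial likelihood functional

The following facts hold on any probability space. We write $\ell=\log R_\eta(t)$, with positive and negative parts $\ell_+$ and $\ell_-$.

**Lemma 1.**

**(a)** *We have $\langle\ell_-^2\rangle\le4\|\eta\|^2+8$. The functional $L$ is convex with values in $(-\infty,\infty]$, and*
$$L(0)\le0,\qquad |L(\eta)|\le\langle e^\eta\rangle+3\|\eta\|+3.$$

**(b)** *Let $L(\eta)<\infty$ and $g=\Lambda_\eta(t)e^\eta-1$. Then $\langle g\rangle=0$, and the derivative of $L$ at $\eta$ in any bounded direction $\phi$ is $\langle g\phi\rangle$. If $g\in L^2$, then for all $\phi\in L^2$*
$$L(\eta+\phi)\ge L(\eta)+\langle g\phi\rangle, \tag{5}$$
*with equality only if $\phi$ is constant.*

**(c)** *If $L(k\eta)\le0$ for all $k>0$, then $\eta$ is almost surely a function of $t$.*

*Proof.* (a) The set $\{s:R_\eta(s)\le r\}$ is an upper half-line or empty, so $\langle e^\eta1_{R_\eta(t)\le r}\rangle\le r$. Taking $r=e^{-2a}$ gives

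$$\langle 1_{\ell\le-2a}\rangle\le\langle1_{\eta\le-a}\rangle+e^{a}e^{-2a}.$$

Integrating against $2a\,da$ over $a>0$ proves the first bound. Convexity is Hölder's inequality. The other claims follow from $R_0\le1$ and $\ell_+\le\langle e^\eta\rangle$.

(b) Let $\nu$ be the law of $t$. For $\nu$-almost every $s$ we can define the tilted average $\langle\phi\rangle_s=\langle\phi\, e^\eta1_{t\ge s}\rangle/R_\eta(s)$. By the definition of $L$ and by Fubini's theorem,

$$L(\eta+\phi)-L(\eta)=\int\log\langle e^\phi\rangle_s\,d\nu(s)-\langle\phi\rangle,\qquad \int\langle\phi\rangle_s\,d\nu(s)=\langle(1+g)\phi\rangle.$$

The choice $\phi=1$ gives $\langle g\rangle=0$. Dominated convergence gives the derivative, and Jensen's inequality gives (5). Equality forces $\phi$ to be constant on $\{t\ge s\}$ for $\nu$-almost every $s$, and these nested events exhaust the space up to a null set.

(c) As $k\to\infty$, the quantity $k^{-1}\log R_{k\eta}(s)$ increases to the essential supremum $M(s)$ of $\eta$ on $\{t\ge s\}$. Monotone convergence, which applies by (a), gives $\langle M(t)\rangle\le\langle\eta\rangle$. For each rational $a$ the set $\{s:M(s)\le a\}$ is an upper half-line or empty, so $\eta\le a$ almost surely on $\{M(t)\le a\}$. Hence $\eta\le M(t)$, and therefore $\eta=M(t)$. ∎

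The next lemma is an application of Fatou's lemma and the bound in Lemma 1(a). Its proof is in Appendix A.

**Lemma 2.** *Let $(T_n,\eta_n)\to(T,\eta)$ in law, with $T$ as in Section 2.2 and $\sup_n\|\eta_n\|<\infty$.*

**(a)** *$\liminf L(\eta_n)\ge L(\eta)$.*

**(b)** *If the variables $e^{\eta_n}$ are uniformly integrable, then $L(\eta_n)\to L(\eta)$.*

**(c)** *If $L(\eta_n)\to L(\eta)<\infty$, then $\Lambda_{\eta_n}\to\Lambda_\eta$ uniformly on bounded intervals.*

By (c), convergence of Breslow's estimator will need no separate estimate.

## 3. Asymptotic analysis of the partial likelihood

### 3.1. Conversion to a problem on a cone

Split $\boldsymbol\beta/\sqrt p$ into its component $w'$ along $\mathbf e$ and its coordinates $b\in\mathbb R^{p-1}$ in $\mathbf e^\perp$. Then

$$\eta(\boldsymbol\beta)=w'y+Gb,$$

where $G$ is an $N\times(p-1)$ standard Gaussian matrix, independent of $(t,y)$. Cox regression thus minimises $L(w'y+x)$ over $w'\in\mathbb R$ and $x\in V$, where $V$ is the range of $G$. This is a uniformly random subspace of codimension $m=N-p+1$, and $m/N\to c^2$.

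Such a subspace meets essentially the same convex sets as the cone $\{x:\langle hx\rangle\ge c\|x\|\}$, where $h$ is a standard Gaussian vector in $\mathbb R^N$. The precise statement is as follows.

**Lemma 3.** *Let $V\subset\mathbb R^N$ be a uniformly random subspace of codimension $m$, with $m/N\to c^2\in(0,1)$. Fix a sufficiently small $\delta>0$. The following bounds hold uniformly in the deterministic set $K\subset\mathbb R^N$.*

**(a)** *Suppose that, with probability at least $1/2$ over $h$, every $x\in K$ satisfies $\langle hx\rangle<(c-\delta)\|x\|$. Then $\mathbb P(V\cap K\ne\emptyset)=O(1/N)$.*

**(b)** *Suppose that $K$ is convex and that, with probability at least $3/4$ over $h$, some $x\in K$ satisfies $\langle hx\rangle>(c+\delta)\|x\|$. Then $\mathbb P(V\cap K=\emptyset)=O(1/N)$.*

*Proof.* (a) We may take $K$ nonempty. It does not contain $0$, so we may rescale its elements to have $|x|=1$. Write $V=\ker A$, with $A$ a standard Gaussian $m\times N$ matrix. Gordon's inequality (Appendix B) states that

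$$\mathbb E\inf_{x\in K}|Ax|\ \ge\ \sqrt{m-1}-\mathbb E\sup_{x\in K}h\cdot x. \tag{6}$$

The infimum and the supremum are 1-Lipschitz functions of $A$ and of $h$. By the Gaussian Poincaré inequality, both have variance at most one. The hypothesis therefore gives $\mathbb E\sup_K h\cdot x\le(c-\delta)\sqrt N+\sqrt2$, so the left side of (6) exceeds $\delta\sqrt N/2$ for large $N$. By Chebyshev's inequality, the infimum vanishes with probability at most $4/(\delta^2N)$.

(b) Let $K^\circ$ be the set of $u\ne0$ with $\langle ux\rangle\le0$ for all $x\in K$. If $V$ misses $K$, a separating hyperplane shows that $V^\perp$ meets $K^\circ$.

Take $x$ as in the hypothesis and $u\in K^\circ$, both rescaled so that $\|x\|=\|u\|=1$. Put $\alpha=\langle hx\rangle$ and $\alpha'=\max(\langle hu\rangle,0)$. Since $\langle ux\rangle\le0$,

$$\alpha^2+\alpha'^2=\langle h(\alpha x+\alpha'u)\rangle\le\|h\|\sqrt{\alpha^2+\alpha'^2}.$$

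With probability tending to one, $\|h\|^2\le1+2c\delta$. In that case $\alpha'^2\le1-c^2-\delta^2$, and so $\alpha'<\sqrt{1-c^2}-\delta^2/2$. Now apply (a) to $K^\circ$ and to $V^\perp$, whose relative codimension tends to $1-c^2$. ∎

### 3.2. The limiting problem

Let $w\in\mathbb R$, and let $X$ be a square integrable variable on any probability space carrying $(T,Y,H)$. We call the pair $(w,X)$ *admissible* if $\langle HX\rangle\ge c\|X\|$. Lemma 3 suggests the problem

$$L^*=\inf\{L(wY+X):\ (w,X)\text{ admissible}\}. \tag{7}$$

We will use the following observation twice:

$$\text{if }(w,X)\text{ is admissible and }wY+X\text{ is a function of }T,\text{ then }X=0\text{ and }w=0. \tag{8}$$

Indeed, in that case $\langle HX\rangle=\langle H(wY+X)\rangle=0$, so $X=0$. And $Y$ is not a function of $T$, because $(T,Y)$ has a joint density.

**Lemma 4.** *Let $(T_n,Y_n,H_n)\to(T,Y,H)$ in law, with $\langle Y_n^4+H_n^4\rangle$ bounded. Let $\eta_n=w_nY_n+X_n$ with $X_n\in L^2$, and suppose that*

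$$\langle H_nX_n\rangle\ge(c-o(1))\|X_n\|,\qquad \sup_nL(\eta_n)<\infty.$$

*Then, along a subsequence, $w_n\to w$, $\|X_n\|\to\rho<\infty$ and $(T_n,Y_n,H_n,X_n)\to(T,Y,H,X)$ in law, where*

$$\langle HX\rangle\ge c\rho\ge c\|X\|. \tag{9}$$

*In particular $(w,X)$ is admissible, and $L(wY+X)\le\liminf L(\eta_n)$ along the subsequence.*

*Proof.* Suppose first that $r_n=|w_n|+\|X_n\|$ is bounded. Tightness gives the subsequence. The products $H_nX_n$ are bounded in $L^{4/3}$, so their averages converge. Together with Fatou's lemma this gives (9). The last claim is Lemma 2(a).

Suppose instead that $r_n\to\infty$ along a subsequence. Apply the same extraction to $(w_n,X_n)/r_n$. We obtain a limit that satisfies (9) and $|w|+\rho=1$. For each $k>0$, Lemma 2(a), convexity and $L(0)\le0$ give

$$L(k(wY+X))\le\liminf L(k\eta_n/r_n)\le\liminf\,(k/r_n)L(\eta_n)\le0.$$

By Lemma 1(c) and (8), we have $w=0$ and $X=0$. Then (9) gives $\rho=0$, contradicting $|w|+\rho=1$. ∎

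Applied to a minimising sequence, Lemma 4 shows that $L^*$ is finite and attained.

## 4. Analysis of the RS equations

### 4.1. Derivation of the RS equations

Let $(w,X)$ be a minimiser of (7), and put $\eta=wY+X$ and $g=\Lambda_\eta(T)e^\eta-1$. We work on the probability space of this minimiser.

The problem is convex. The pair $(0,H)$ has finite $L$ and satisfies the constraint strictly. The Lagrange multiplier theorem [19, Section 8.3] therefore gives $\mu\ge0$ such that $(w,X)$ minimises

$$L(wY+X)+\mu\big(c\|X\|-\langle HX\rangle\big) \tag{10}$$

without constraint, and such that the second term vanishes at $(w,X)$.

We first exclude two degenerate cases.

- If $\mu=0$, then $g=0$ by Lemma 1(b). So $\eta$ is a function of $T$, and $\eta=0$ by (8). But then $1+g=-\log\int_T^\infty f$, which is not constant. Hence $\mu>0$.
- If $X=0$, replacing $X$ by $aH$ changes (10) by $a^2/2-\mu(1-c)a$. This is negative for small $a>0$. Hence $X\ne0$.

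Define $v=\|X\|/c$, $\tau=v/\mu$ and $\Lambda=\Lambda_\eta$. The constraint holds with equality. The shift $(w,X)\to(w+a,X-aY)$ changes only the term $\|X\|$ in (10), so $X$ is orthogonal to $Y$. Thus

$$\|X\|=cv,\qquad \langle HX\rangle=c^2v,\qquad \langle YX\rangle=0. \tag{11}$$

Varying $X$ in bounded directions gives $g+\mu(cX/\|X\|-H)=0$, that is,

$$\tau g=vH-X. \tag{12}$$

Put $\mathcal W=\tau(1+g)=\tau\Lambda(T)e^\eta$. Then (12) reads $\eta=wY+vH+\tau-\mathcal W$, so

$$\mathcal We^{\mathcal W}=\tau e^{\tau+wY+vH}\Lambda(T).$$

This is (2), with $\xi=\eta$. Since $\eta\le wY+vH+\tau$, we have $\langle e^\eta\rangle<\infty$, and so $\Lambda(T)>0$ almost surely. Equation (4) is the identity $\Lambda=\Lambda_\eta$. Finally, substituting $\mathcal W-\tau=vH-X$ and using (11) gives the three equations (3). The RS equations therefore have a solution.

### 4.2. Uniqueness

Conversely, take any solution of (3) and (4), define $\mathcal W$ and $\xi$ by (2), and put $X=\xi-wY$. The definition of $W$ gives $\mathcal W=\tau\Lambda(T)e^\xi$, so (4) says that $\Lambda=\Lambda_\xi$. Also $\langle e^\xi\rangle<\infty$, and $\xi\in L^2$ by (3), so $L(\xi)$ is finite.

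Thus (12) holds, with $g=\Lambda_\xi(T)e^\xi-1\in L^2$, and (3) turns into (11). In particular $(w,X)$ is admissible, and $\langle gY\rangle=\langle gX\rangle=0$. From $\langle g\rangle=0$ we also get $\langle X\rangle=0$ and $\langle\mathcal W\rangle=\tau$.

Let $(w',X')$ be any admissible pair. Since $X$ is a function of $(T,Y,H)$, it is defined on the same space. By (5) and (12),

$$\tau\big[L(w'Y+X')-L(\xi)\big]\ \ge\ v\langle HX'\rangle-\langle XX'\rangle\ \ge\ \|X\|\,\|X'\|-\langle XX'\rangle\ \ge\ 0. \tag{13}$$

Equality throughout requires that $X'=aX$ for some $a$, and that $(w'-w)Y+(a-1)X$ be constant. As $X$ and $Y$ are centred, orthogonal and nonzero, this forces $w'=w$ and $a=1$.

So every solution of the RS equations yields the unique minimiser of (7). That minimiser in turn determines the solution, through $v=\|X\|/c$, $\Lambda=\Lambda_\xi$ and $\tau=\sqrt\zeta\,v/\|g\|$. From now on $(\tau,v,w,\Lambda)$ denotes this solution, and $L^*=L(\xi)$.

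### 4.3. Convergence of the regression outcomes

Fix a metric $d$ for weak convergence of probability laws. We call a triple of vectors $(t,y,h)$ *$\delta$-typical* if its empirical law is within distance $\delta$ of the law of $(T,Y,H)$, and $\langle y^4+h^4\rangle\le7$.

Let $(t,y)$ be the data, and let $h$ be an independent standard Gaussian vector. The law of $(t_i,y_i,h_i)$ converges to that of $(T,Y,H)$. Every weak neighbourhood contains one defined by finitely many bounded continuous test functions. Chebyshev's inequality therefore shows that, for each fixed $\delta$, the triple is $\delta$-typical with probability $1-O(1/N)$.

Fix $t_0>0$ and $\epsilon>0$. For $w'\in\mathbb R$, $x\in\mathbb R^N$ and $\eta=w'y+x$, define the discrepancy

$$\begin{aligned}D(w',x)={}&|w'-w|+\big|\,\|x\|-cv\,\big|+|L(\eta)-L^*|\\&+\sup_{s\le t_0}|\Lambda_\eta(s)-\Lambda(s)|+d\big(\mathrm{law}(t,y,\eta),\mathrm{law}(T,Y,\xi)\big).\end{aligned}$$

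Note that $D$ does not involve $h$. We need two deterministic facts.

**Near-minimisers in the cone have small discrepancy.** There is $\delta>0$ such that, for every $\delta$-typical triple,

$$L(w'y+x)\le L^*+\delta\quad\text{and}\quad\langle hx\rangle\ge(c-\delta)\|x\|\qquad\Longrightarrow\qquad D(w',x)<\epsilon. \tag{14}$$

Otherwise there would be a sequence of counterexamples with $\delta\to0$, to which Lemma 4 applies. Its limit is admissible and has $L\le L^*$, so by Section 4.2 it is $(w,X)$. Along the subsequence we then have $L(\eta_n)\to L^*$. Equations (9) and (11) give $\rho=cv$, and Lemma 2(c) gives $\Lambda_{\eta_n}\to\Lambda$. Hence $D\to0$, a contradiction. We fix such a $\delta$, small enough for Lemma 3.

**The cone contains a near-minimiser in its interior.** There is $\delta'\in(0,\delta]$ such that, for every $\delta'$-typical triple, some $x\in\mathbb R^N$ satisfies

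$$L(wy+x)\le L^*+\delta,\qquad \langle hx\rangle>(c+\delta')\|x\|. \tag{15}$$

To see this, note that for $a>0$

$$\langle H(X+aH)\rangle=c\|X\|+a>c\|X+aH\|.$$

Let $\phi$ be $\xi+aH$ truncated to the interval $[-k,k]$. By (2), $\phi$ is a bounded continuous function of $(T,Y,H)$. For $a\le1$ the variables $e^\phi$ are dominated by the integrable variable $1+e^{\xi+|H|}$. By Lemma 2(b), we may choose first $a$ small and then $k$ large so that

$$L(\phi)<L^*+\delta,\qquad \langle H(\phi-wY)\rangle>c\|\phi-wY\|.$$

Now take $x_i=\phi(t_i,y_i,h_i)-wy_i$. Along any sequence of $\delta'$-typical triples with $\delta'\to0$, the quantities $L(wy+x)$, $\langle hx\rangle$ and $\|x\|$ converge to their population values. This follows from Lemma 2(b) and the bound on fourth moments. So (15) holds once $\delta'$ is small.

**Return to the random subspace.** By Markov's inequality, with probability $1-O(1/N)$ the data $(t,y)$ are such that $(t,y,h)$ is $\delta'$-typical with conditional probability at least $3/4$. Condition on such $(t,y)$, and consider the sets

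$$\begin{aligned}K&=\{x:\ L(w'y+x)\le L^*+\delta\text{ for some }w'\},\\ B&=\{x:\ L(w'y+x)\le L^*+\delta\text{ and }D(w',x)\ge\epsilon\text{ for some }w'\}.\end{aligned}$$

Neither depends on $h$ or $V$, and $K$ is convex. By (15) and Lemma 3(b), $V$ meets $K$. By (14) and Lemma 3(a), $V$ misses $B$. Both statements hold with probability $1-O(1/N)$.

On this event the closed set

$$\{(w',x)\in\mathbb R\times V:\ L(w'y+x)\le L^*+\delta\}$$

is nonempty, and all its points have $D<\epsilon$. In particular it is bounded. So $L$ attains its minimum over $\mathbb R\times V$ at some $(\hat w,\hat x)$, and we have shown that

$$\mathbb P\big(\text{a minimiser exists and }D(\hat w,\hat x)<\epsilon\big)=1-O(1/N). \tag{16}$$

By Lemma 1(b), the risk scores of two minimisers differ by a constant vector. For $p<N$ the design matrix almost surely has full column rank and no nonzero constant vector in its range. Hence $\hat{\boldsymbol\beta}$ is unique. This proves parts 2 and 3 of the theorem, together with $\hat w\to w$ and $\|\hat x\|\to cv$.

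### 4.4. The noise amplitude and the overfitting measure

Write $G=QJ^{1/2}$, with $J=G^{\mathsf T}G$. By rotation invariance, $Q$ and $J$ are independent. The minimiser $\hat x$ depends only on $(t,y,Q)$, so $\hat x=Qq$ with $q$ independent of $J$. Solving $\hat x=G\hat b$ gives $\hat v^2=|\hat b|^2=q\cdot J^{-1}q$.

Given $q\neq0$, the ratio $|q|^2/(q\cdot J^{-1}q)$ has the law of $1/(J^{-1})_{11}$. This is the squared distance from the first column of $G$ to the span of the others, which is a $\chi^2$ variable with $N-p+2$ degrees of freedom. Since $|q|^2=N\|\hat x\|^2$, we obtain

$$\hat v^2\to c^2v^2/(1-\zeta)=v^2$$

in probability. This completes part 1.

For part 4, note that $R_\eta(t_i)\ge e^{\eta_i}/N$ on the sample, so $-\log N\le\inf L\le0$ always. Together with (16), this shows that $\inf L\to L(\xi)$ in mean.

The law of large numbers and Lemma 2(b) give $L(S_Ny)\to L(SY)$ in probability. By Lemma 1(a) these variables have bounded second moments, so they also converge in mean.

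Finally, $\langle\xi\rangle=0$, and $f=\lambda R_\xi$ by (4). Direct calculation gives

$$f(t)=\lambda_0(t)\big\langle e^{SY}\exp(-e^{SY}\Lambda_0(t))\big\rangle=\lambda_0(t)R_{SY}(t).$$

Therefore

$$E_N\to L(\xi)-L(SY)=\Big\langle\log\frac{R_\xi(T)}{R_{SY}(T)}\Big\rangle=\int f(t)\log\frac{\lambda_0(t)}{\lambda(t)}\,dt.$$

This completes the proof of the theorem. ∎

## 5. Consequences and applications

The theorem accounts for the linear clouds that appear in [4] when inferred association parameters are plotted against true ones. Rotating the covariates about $\mathbf e$ preserves the law of the data, so the component of $\hat{\boldsymbol\beta}$ orthogonal to $\mathbf e$ has a uniformly distributed direction. For $S>0$ we may therefore write, on an enlarged probability space,

$$\hat{\boldsymbol\beta}=(w/S)\,\boldsymbol\beta^\star+v\,\mathbf n+\mathbf r,$$

where $\mathbf n$ is standard Gaussian and $|\mathbf r|/\sqrt p\to0$ in probability. The cloud has slope $w/S$ and width $v$.

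Neither number depends on the base hazard rate. The time change $t\mapsto\Lambda_0(t)$ almost surely preserves the order of the event times, and it produces data with unit base hazard rate. For the same reason, $\Lambda(t)$ is a function of $\Lambda_0(t)$ that depends only on $\zeta$ and $S$. Gaussian covariates with a nonsingular covariance matrix $C$ are covered by applying the theorem to $C^{1/2}\boldsymbol\beta$, as in [4, Appendix A].

The range of $\zeta$ cannot be extended beyond one. For $p\ge N\ge2$ every vector of risk scores is available, and the gradient $g$ is always negative at the earliest event, so no minimiser exists. The transition is also visible in the equations. Gaussian integration by parts turns the second equation of (3) into $\zeta=\langle\mathcal W/(1+\mathcal W)\rangle$. Jensen's inequality and $\langle\mathcal W\rangle=\tau$ then give $\tau\ge\zeta/(1-\zeta)$, which diverges as $\zeta\to1$.

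## 6. Discussion

The RS equations for Cox regression are the optimality conditions of the convex problem (7). In this description $v$ measures the size of the minimiser, $\tau$ comes from the Lagrange multiplier, and $\Lambda$ enters through the gradient of the partial likelihood. Lambert's function appears when the stationarity condition (12) is solved for the risk score.

It follows that the RS prediction is correct for every fixed $S$ and every $\zeta<1$. The multiple clouds reported in [4] were observed with $S$ of order $\sqrt p$, a regime that the theorem does not address.

We have proved the full RS equations for the Cox estimator itself. We make no claim about the finite-temperature functional integral through which [4] reaches them, or about the variational approximation and asymptotic expansions subsequently applied to them. Our only use of high-dimensional probability in locating the minimiser is Lemma 3, which is the natural starting point for an extension to non-Gaussian covariates. With censoring, the directions described by Lemma 1(c) would form a larger set, and one should expect the estimator to cease to exist before $\zeta=1$, as found in [9].

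## Appendix A. Continuity of the partial likelihood functional

We prove Lemma 2. By Skorokhod's representation theorem we may assume that $(T_n,\eta_n)\to(T,\eta)$ almost surely. The bound in $L^2$ gives $\langle\eta_n\rangle\to\langle\eta\rangle$. Put $\ell_n=\log R_{\eta_n}(T_n)$ and $\ell=\log R_\eta(T)$. By Lemma 1(a), the negative parts $(\ell_n)_-$ are uniformly integrable.

(a) Since $T$ has no atoms, Fatou's lemma gives

$$\liminf R_{\eta_n}(s_n)\ge R_\eta(s)\qquad\text{whenever }s_n\to s. \tag{A.1}$$

Hence $\liminf\ell_n\ge\ell$ almost surely. A second application of Fatou's lemma, valid because the negative parts are uniformly integrable, gives $\liminf\langle\ell_n\rangle\ge\langle\ell\rangle$.

(b) Uniform integrability of $e^{\eta_n}$ upgrades (A.1) to convergence, and it bounds the $\ell_n$ from above by a constant. So $\ell_n\to\ell$ almost surely and in $L^1$.

(c) The variables $(\ell-\ell_n)_+$ tend to zero almost surely. They are bounded by $\ell_++(\ell_n)_-$, so they also tend to zero in $L^1$. By hypothesis $\langle\ell_n-\ell\rangle\to0$, and therefore $\ell_n\to\ell$ in $L^1$.

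Now $\Lambda_{\eta_n}(s)=\langle e^{-\ell_n}1_{T_n\le s}\rangle$. The integrand converges in probability to $e^{-\ell}1_{T\le s}$, and it is at most $1/R_{\eta_n}(s)$. This bound stays finite by (A.1), because $T$ has unbounded support and so $R_\eta(s)>0$. Bounded convergence gives $\Lambda_{\eta_n}(s)\to\Lambda_\eta(s)$. These functions are monotone and the limit is continuous, so the convergence is uniform on bounded intervals. ∎

## Appendix B. Gordon's inequality

For completeness we give the standard interpolation proof of (6), a result due to Gordon [11]. Let $K$ and $U$ be finite subsets of the unit spheres of $\mathbb R^N$ and $\mathbb R^m$. Let $A\in\mathbb R^{m\times N}$, $h\in\mathbb R^N$, $h'\in\mathbb R^m$ and $\gamma\in\mathbb R$ be independent and standard Gaussian. For $x\in K$ and $u\in U$, put

$$a_{xu}=u\cdot Ax+\gamma,\qquad b_{xu}=u\cdot h'-h\cdot x.$$

The difference of their covariances is

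$$\Delta_{xu,x'u'}=\mathbb E[a_{xu}a_{x'u'}]-\mathbb E[b_{xu}b_{x'u'}]=(1-x\cdot x')(1-u\cdot u').$$

It is nonnegative, and it vanishes when $x=x'$. For $\theta>0$ define

$$F(a)=-\frac1\theta\log\sum_{x\in K}\Big(\sum_{u\in U}e^{\theta a_{xu}}\Big)^{-1}.$$

This function is increasing in each variable. For $x\ne x'$ it satisfies $\partial_{xu}\partial_{x'u'}F=\theta\,\partial_{xu}F\,\partial_{x'u'}F\ge0$. Gaussian integration by parts therefore gives, for $0<s<1$,

$$\frac d{ds}\mathbb EF\big(\sqrt s\,a+\sqrt{1-s}\,b\big)=\frac12\sum_{xu,\,x'u'}\Delta_{xu,x'u'}\,\mathbb E\,\partial_{xu}\partial_{x'u'}F\ \ge\ 0.$$

Hence $\mathbb EF(a)\ge\mathbb EF(b)$. As $\theta\to\infty$, the function $F(a)$ tends uniformly to $\min_x\max_ua_{xu}$. Letting $U$ increase to a dense subset of its sphere, we obtain

$$\mathbb E\min_{x\in K}|Ax|\ge\mathbb E|h'|-\mathbb E\max_{x\in K}h\cdot x.$$

The same inequality follows for an arbitrary nonempty subset $K$ of the sphere, by approximation with finite subsets. Finally, $|h'|$ has second moment $m$ and variance at most one, so $\mathbb E|h'|\ge\sqrt{m-1}$. This proves (6). ∎
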